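\documentclass[11pt,envcountsame,envcountsect,runningheads]{llncs}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,xspace}

\newcommand{\CPDLreg}{CPDL$_{reg}$\xspace}
\newcommand{\dmd}[1]{\langle#1\rangle}
\newcommand{\aut}{\mathbf{A}}
\newcommand{\Aut}{\mathbb{A}}
\newcommand{\Cov}{\mathcal{C}}
\newcommand{\qin}{q_{\mathit{in}}}
\newcommand{\sh}{\mathit{sh}}
\newcommand{\st}{\mathit{st}}
\newcommand{\In}{\mathit{in}}
\newcommand{\Out}{\mathit{out}}
\newcommand{\Mid}{\mathit{mid}}
\newcommand{\move}{\mathit{move}}
\newcommand{\seg}{\mathit{seg}}
\newcommand{\myEnd}{\mbox{}\hfill{\scriptsize$\vartriangleleft$}}

\title{A Tight Exponential Lower Bound for Conservative Translations of
Converse-PDL with Regular Inclusion Axioms into Converse-PDL}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Conservative Translations of \CPDLreg into CPDL}
\institute{}

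\begin{document}
\maketitle
\sloppy

\begin{abstract}
The logic \CPDLreg extends Converse-PDL (CPDL) with inclusion axioms described
by finite automata. Turning the automata into regular expressions translates it
into CPDL at exponential cost. We prove that this cost is optimal among
conservative translations, which keep the edges of the given model but may add
fresh propositions, programs and states. For a family of axiom systems of size
$O(n)$, the shortest conservative translation of the global assumption
$\dmd{\sigma}\top$ has length $2^{\Theta(n)}$. It also follows that conservative
translations do not collapse the star-height hierarchy of CPDL, and that they need
length $2^{\Omega(n/\log n)}$ for PDL with $n$-state automata over four atomic
programs. If only satisfiability has to be preserved, polynomial length suffices.
\end{abstract}

\section{Introduction}

This paper concerns the cost of translating the modal logic \CPDLreg into CPDL,
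propositional dynamic logic with converse. The logic \CPDLreg~\cite{DNS11} adds to
CPDL inclusion axioms $\varrho_1\circ\cdots\circ\varrho_k\subseteq\sigma$ such that
the chains of programs implying each $\sigma$ are recognized by a finite automaton
$\aut_\sigma$. It serves as a logic of multi-agent systems and as a description
logic with both role constructors and role inclusions.

Nguyen~\cite{Nguyen11} gave an \textsc{ExpTime} tableau procedure for \CPDLreg. To
motivate a direct procedure, he considered two ways of translating the logic into
CPDL. The first replaces each $\sigma$ by a regular expression for $\aut_\sigma$,
which may be exponentially long. The result is true at a state of a model exactly
when the original formula is true there after the model has been closed under the
axioms. The second would extend the method of Demri and de Nivelle~\cite{DdN05}
for regular grammar logics, which represents automaton states by fresh symbols.
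Nguyen left open how to make this extension and how efficient it would be.

We determine how far both approaches go. Roughly, a translation of a global
assumption is \emph{conservative} if its models, with the auxiliary material
forgotten, are the models whose closure validates the assumption. The auxiliary
material may consist of any fresh propositions, fresh programs and new states. This
covers equivalent formulas, the usual normal forms that name subformulas, and
model-conservative rewritings as studied for description logics~\cite{KLWZ16}. Our
results are as follows.
\begin{itemize}
\item For a family of axiom systems of size $O(n)$, each of whose automata has size
$O(n)$, every conservative translation of $\dmd{\sigma}\top$ contains a single
program with $2^{\Omega(n)}$ stars outside its tests. So the first translation is
optimal up to the constant in the exponent. Negation, converse, nested tests,
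sharing of subformulas and fresh symbols do not help, even in combination.
\item For every $n\ge1$, some PDL formula of star height $n$ has no conservative
translation of smaller star height. Over four atomic programs, a diamond with an
$n$-state automaton may require star height $\Omega(n/\log n)$ and length
$2^{\Omega(n/\log n)}$.
\item The bound fails under two natural relaxations. The method of Demri and de
Nivelle extends to a polynomial translation of all of \CPDLreg that preserves
satisfiability, so our lower bound is not a bound on the time needed to decide
satisfiability. Also, $\dmd{\sigma}\top$ has a polynomial translation with one star
if it has to be certified at only one state.
\end{itemize}

The closest earlier results concern regular expressions. Ehrenfeucht and
Zeiger~\cite{EZ76} proved an exponential lower bound for converting automata into
expressions over a growing alphabet, and Gruber and Holzer~\cite{GH08} obtained
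$2^{\Omega(n)}$ over two letters; see the survey~\cite{GH14}. These bounds suggest
that PDL with automata~\cite{HS85} is more succinct than PDL, but they apply to
expressions and not to formulas. The last result above shows that they do not
transfer automatically when fresh propositions are available. For formulas,
Berwanger, Gr\"adel and Lenzi~\cite{BGL07} related a connectivity measure of graphs
to the number of variables needed in the $\mu$-calculus. Their result concerns
equivalent formulas. We know of no earlier lower bound on length or star height in
CPDL that allows fresh symbols.

Our proof exploits the fact that a state has to choose how to fulfil its
eventualities once for all of its predecessors. We build a path backwards, and use
this fact to shake off every trace of an eventuality that tries to follow the path.
The path can then be closed into a loop that the translation does not notice.
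Several ingredients are known. Cycle rank is due to Eggan~\cite{Eggan63}, its
logarithmic bound and the use of expanders to Gruber and Holzer~\cite{GH08}, and
Lemma~\ref{lem:order} is a form of the bound of directed pathwidth by cycle
rank~\cite{Gruber12}. Our deletion game generalizes the hunters and rabbit
game~\cite{AFGP16}, for which isoperimetric lower bounds are standard~\cite{BG19}.
Changing edges after a model has been coloured is the pattern of Ajtai and
Fagin~\cite{AF90}, and half of Lemma~\ref{lem:loop} is the filtration argument of
Fischer and Ladner~\cite{FL79}.

Section~\ref{sec:prel} recalls the logic. Section~\ref{sec:main} defines
conservative translations and states the lower bounds, which are proved in
Section~\ref{sec:proofs}. Sections~\ref{sec:sat} and~\ref{sec:single} give the two
polynomial translations, and Section~\ref{sec:conc} concludes.

\section{Preliminaries}
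\label{sec:prel}

We mostly use the notation of~\cite{Nguyen11}. A \emph{simple program} is an atomic
program $a$ or its converse $a^-$, where $(a^-)^-=a$. Formulas and programs are
given by
\begin{align*}
\varphi &::= \top\mid\bot\mid p\mid\lnot\varphi\mid\varphi\land\varphi\mid
 \varphi\lor\varphi\mid\varphi\to\varphi\mid\dmd{\alpha}\varphi\mid[\alpha]\varphi\\
\alpha &::= \varrho\mid\alpha;\alpha\mid\alpha\cup\alpha\mid\alpha^*\mid\varphi?
\end{align*}
where $p$ is a proposition and $\varrho$ is a simple program. Converse of compound
programs can be pushed down to the atoms without affecting our results. A Kripke
model $M$ with set of states $\Delta^M$ interprets formulas as sets $\varphi^M$ and
programs as relations $\alpha^M$ in the standard way. It \emph{validates} a formula,
or a set of formulas, that is true at all its states.

An automaton $A$ whose transitions carry simple programs and tests is interpreted
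as the union of the programs $\omega_1;\ldots;\omega_k$ over its accepted words
$\omega_1\ldots\omega_k$. We write $\dmd{A,q}$ and $[A,q]$ for the modal operators of
$A$ with $q$ as the only initial state. The \emph{size} of an automaton is its number
of states plus its number of transitions.

Let $\Sigma$ be a finite set of simple programs closed under converse, and let $S$
be a finite set of rules $\sigma\to\varrho_1\ldots\varrho_k$ over $\Sigma$. This
semi-Thue system is \emph{symmetric} if with each such rule it contains
$\sigma^-\to\varrho_k^-\ldots\varrho_1^-$. It is \emph{regular} if, for each
$\sigma\in\Sigma$, the words derivable from $\sigma$, including $\sigma$ itself, are
those accepted by a given automaton $\aut_\sigma$. All systems below are symmetric
and regular. The \CPDLreg logic $L$ of $S$ is the logic of the \emph{$L$-models},
those in which $\varrho_1^M\circ\cdots\circ\varrho_k^M\subseteq\sigma^M$ for every
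rule. A set $X$ of formulas is \emph{$L$-satisfiable w.r.t.}\ a set $\Gamma$ of global
assumptions if it is true at some state of an $L$-model validating $\Gamma$. For
$S=\emptyset$ we obtain CPDL.

The \emph{closure} $M^S$ of a model $M$ is the least $L$-model obtained from $M$ by
adding edges. It is given by $\sigma^{M^S}=\aut_\sigma^M$ for $\sigma\in\Sigma$
(Theorem~2 in the arXiv version of~\cite{DdN05}).

The \emph{length} of a formula is its number of symbols, and the length of a finite
set of formulas is the sum of their lengths. For a program $\alpha$, let
$\st(\alpha)$ be its number of stars and let $\sh(\alpha)$, its \emph{star height}, be
their nesting depth. In both measures a test counts as a letter, whatever formula it
contains. The \emph{programs of} a set of formulas are the $\alpha$ that occur in
subformulas $\dmd{\alpha}\psi$ or $[\alpha]\psi$, including subformulas inside tests.
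The star height of the set is the largest star height of its programs.

\section{Lower Bounds for Conservative Translations}
\label{sec:main}

Fix a system $S$ over $\Sigma$ and a formula $\varphi$ whose simple programs belong
to $\Sigma$. Programs outside $\Sigma$ and propositions not occurring in $\varphi$
are \emph{fresh}. A model $N$ is an \emph{extension} of $M$ if
$\Delta^M\subseteq\Delta^N$ and every $x\in\Delta^M$ has in $N$ the same non-fresh
propositions and, for each $\varrho\in\Sigma$, the same $\varrho$-successors as in
$M$. Fresh symbols may be interpreted arbitrarily.

\begin{definition}\em
A \emph{conservative translation} of $\varphi$ w.r.t.\ $S$ is a pair $(\Theta,\xi)$
of a finite set of formulas and a formula, possibly with fresh symbols, such that:
\begin{description}
\item[(T1)] $\xi^N\subseteq\varphi^{N^S}$ for every model $N$ validating $\Theta$;
\item[(T2)] every finite model $M$ such that $M^S$ validates $\varphi$ has an
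extension $N$ that validates $\Theta$ and satisfies $\Delta^M\subseteq\xi^N$.
\end{description}
Its length, programs and star height are those of $\Theta\cup\{\xi\}$.\myEnd
\end{definition}

If $\xi$ results from $\varphi$ by replacing each $\sigma$ with an expression for
$\aut_\sigma$, then $(\emptyset,\xi)$ is a conservative translation. So is
$(\Theta,\top)$ whenever the reducts of the models validating $\Theta$ are exactly
the models whose closure validates $\varphi$.

Our systems come from partial deterministic automata. Let $D$ have alphabet $T$ of
atomic programs, set of states $Q$, initial state $\qin$ and partial transition
function $\delta$. All its states are accepting. A word $u$ is \emph{readable from}
$q$ if $\delta(q,u)$ is defined. Take a new atomic program $\sigma_q$ for each
$q\in Q$, and let $S_D$ consist of the rules
\[
\sigma_q\to a\,\sigma_{q'}\quad\text{and}\quad\sigma_q^-\to\sigma_{q'}^-\,a^-
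\qquad\text{for }\delta(q,a)=q'.
\]
The words derivable from $\sigma_q$ are the words $u\,\sigma_{\delta(q,u)}$. Thus
$S_D$ is symmetric and regular, with automata having at most $|Q|+1$ states and size
linear in that of $D$. Put $\varphi_D=\dmd{\sigma_{\qin}}\top$. Then
\begin{equation}\label{eq:meaning}
M^S,x\models\varphi_D\quad\text{iff}\quad
\text{some path of $M$ from $x$ has a label $u\,\sigma_{\delta(\qin,u)}$.}
\end{equation}

\begin{example}
Let $Q=\{0,1\}$, $\qin=0$ and $\delta(i,a_{ij})=j$. Substituting a regular expression
in $\varphi_D$ gives
\[
\dmd{(a_{00}\cup(a_{01};a_{11}^*;a_{10}))^*;
(\sigma_0\cup(a_{01};a_{11}^*;\sigma_1))}\top .
\]
One may try to avoid the stars by using $\xi=p_0$ and the assumptions
$p_i\to\dmd{\sigma_i}\top\lor\dmd{a_{i0}}p_0\lor\dmd{a_{i1}}p_1$. This violates (T1)
in a model whose only edge is an $a_{00}$-loop. We shall see that every attempt of
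star height one fails as well.\myEnd
\end{example}

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item For every sufficiently large even $n$ there is an automaton $D$ such that
$S_D$ has $8n$ rules, each automaton of $S_D$ has size $O(n)$, and the shortest
conservative translation of $\varphi_D$ w.r.t.\ $S_D$ has length $2^{\Theta(n)}$.
Every such translation has a program $\alpha$ with $\sh(\alpha)=\Omega(n)$ and
$\st(\alpha)=2^{\Omega(n)}$.
\item For every $n\ge1$ there is a formula of star height $n$, without tests or
converse, that has no conservative translation of smaller star height w.r.t.\ the
empty system.
\item For every $n=2^m$ with $m\ge1$ there is an $n$-state automaton $D$ over four
atomic programs such that every conservative translation of $\dmd{D,\qin}p$ w.r.t.\
the empty system has a program $\alpha$ with $\sh(\alpha)>h$ and $\st(\alpha)\ge2^h$,
where $h=\lfloor n/(4m)\rfloor$.
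\end{enumerate}
\end{theorem}

The bounds concern one program with its tests counted as letters, so they persist
when equal subformulas are shared. Abbreviations for subprograms are not part of
CPDL and are not allowed. In the first assertion, $O(n)$ bounds the system and each
of its automata; written out separately, the automata have total size $O(n^2)$.

\section{Proofs of the Lower Bounds}
\label{sec:proofs}

\subsection{A Deletion Game}

A \emph{cover} of $D$ is a set $C\subseteq T$ such that, for every $q\in Q$, exactly
one letter of $C$ is readable from $q$. We denote that letter by $C(q)$ and put
$f_C(q)=\delta(q,C(q))$. Let $\Cov$ be the set of covers. We call $D$
\emph{admissible} if:
\begin{itemize}
\item every state is reachable from $\qin$;
\item every letter belongs to a cover;
\item for some $d\ge1$, every word of length $d$ is readable from at most one state.
\end{itemize}

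The \emph{thread} of a pair $(x,q)\in\Cov^*\times Q$ is the sequence of pairs that
starts with $(x,q)$ and passes from $(Cy,r)$ to $(y,f_C(r))$ until the first component
is the empty word $\varepsilon$. Given a map $Z$ from $\Cov^*$ to subsets of $Q$, let
$G(x)$ be the set of $q$ such that $r\notin Z(y)$ for all pairs $(y,r)$ on the thread
of $(x,q)$. That is,
\[
G(\varepsilon)=Q\setminus Z(\varepsilon),\qquad
G(Cx)=f_C^{-1}(G(x))\setminus Z(Cx).
\]

\begin{definition}\em
The automaton $D$ \emph{resists $h$ deletions} if, for every $Z$ with $|Z(x)|\le h$ for
all $x$, there are words $x$ of every length with $G(x)\ne\emptyset$.\myEnd
\end{definition}

In other words, one player repeatedly chooses a cover and replaces a set of states
by its preimage, and the other deletes up to $h$ states. The first player must keep
the set nonempty. Arbitrarily long words suffice, since $G(Cx)\neq\emptyset$ implies
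$G(x)\neq\emptyset$.

\begin{lemma}\label{lem:game}
There are admissible automata with $n$ states and the following properties:
\begin{enumerate}
\item for all sufficiently large even $n$: $4n$ letters, $4n$ transitions, and
resistance to $\lfloor\eta n\rfloor$ deletions, where $\eta>0$ is a constant;
\item for all $n\ge1$: resistance to $n-1$ deletions;
\item for all $n=2^m$ with $m\ge1$: four letters and resistance to
$\lfloor n/(4m)\rfloor$ deletions.
\end{enumerate}
\end{lemma}

\begin{proof}
A strongly connected digraph with a loop at every vertex yields an automaton whose
letters are the edges, with $\delta(q,(q,q'))=q'$ and any initial state. A cover
selects one outgoing edge for each vertex. The automaton is admissible with $d=1$. For
each set $G$ of vertices, some cover $C$ makes $f_C^{-1}(G)$ the set of all vertices
with an edge into $G$.

For assertion~1, there is $\eta>0$ such that, for every large even $n$, some connected
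cubic graph on $n$ vertices has at least $\eta n$ neighbours outside each set of $n/2$
vertices~\cite{Bollobas88}. Necessarily $\eta\le1/2$. Direct each edge both ways and
add loops. Then $|G(\varepsilon)|\ge n/2$. If $|G(x)|\ge n/2$, a suitable $C$ gives
$|f_C^{-1}(G(x))|\ge n/2+\eta n$, and hence $|G(Cx)|\ge n/2$.

For assertion~2, take the complete digraph with loops. Every nonempty set has
preimage $Q$ under some $f_C$, and $n-1$ deletions leave $Q$ nonempty.

For assertion~3, let $Q=\{0,1\}^m$ and $T=\{0,1\}^2$, with $\delta(iv,(i,j))=vj$ for
bits $i,j$ and $v\in\{0,1\}^{m-1}$. The first components of a word of length $m$ spell
the only state from which it is readable. The sets $C_j=\{(0,j),(1,j)\}$ are covers,
and the automaton is strongly connected, so it is admissible. Write $C_w$ for the word
$C_{w_1}\ldots C_{w_t}$ when $w=w_1\ldots w_t$.

Let $h=\lfloor n/(4m)\rfloor$. Then $|G(\varepsilon)|\ge n/2$. Suppose that
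$|G(x)|\ge n/2$. For $u\in Q$ and $w\in G(x)$, the thread of $(C_wx,u)$ reaches $(x,w)$
after $m$ steps. So $u\notin G(C_wx)$ only if, for some $0\le t<m$,
\[
u_{t+1}\ldots u_m\,w_1\ldots w_t\in Z(C_{w_{t+1}\ldots w_m}x).
\]
For a fixed $t$, at most $2^{m-t}\cdot h\cdot2^t=hn$ pairs $(u,w)$ satisfy this: choose
$w_{t+1}\ldots w_m$, then an element of the set on the right, then $u_1\ldots u_t$.
Averaging over $w\in G(x)$ gives a $w$ with
$|Q\setminus G(C_wx)|\le mhn/(n/2)\le n/2$. Thus $|G(C_wx)|\ge n/2$, and we can
repeat.\myEnd
\end{proof}

\subsection{Automata of Programs}

The \emph{cycle rank}~\cite{Eggan63} of an acyclic digraph is $0$. For a strongly
connected digraph with a cycle, it is one plus the least cycle rank obtainable by
deleting a vertex. In general, it is the maximum over the strongly connected
components. Loops count as cycles.

We fix an automaton $\Aut_\alpha$ for each program $\alpha$. Start with an initial
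state, an accepting state and a transition labelled $\alpha$ between them. As long as
possible, replace
\begin{itemize}
\item $(s,\beta\cup\gamma,s')$ by $(s,\beta,s')$ and $(s,\gamma,s')$;
\item $(s,\beta;\gamma,s')$ by $(s,\beta,c)$ and $(c,\gamma,s')$, where $c$ is a new
state;
\item $(s,\beta^*,s')$ by $(s,\top?,c)$, $(c,\beta,c)$ and $(c,\top?,s')$, where $c$ is
a new state, called a \emph{hub}.
\end{itemize}
Each replacement preserves the relation defined, so $\Aut_\alpha^M=\alpha^M$ for every
$M$.

\begin{lemma}\label{lem:rank}
If the cycle rank of $\Aut_\alpha$ exceeds $h\ge0$, then $\sh(\alpha)>h$ and
$\st(\alpha)\ge2^h$.
\end{lemma}

\begin{proof}
The \emph{body} of a hub $c$ consists of the states created while refining its loop
$(c,\beta,c)$. Placing each hub above the hubs in its body gives a forest with
$\st(\alpha)$ nodes and $\sh(\alpha)$ levels. The replacements preserve two properties:
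\begin{enumerate}
\item[(a)] a transition with exactly one end in the body of $c$ has $c$ as its other end;
\item[(b)] every simple cycle passes through a hub from whose loop all transitions of
the cycle descend.
\end{enumerate}

Let $K$ be a strongly connected subgraph with a cycle. We claim that its hubs form a
nonempty connected subtree of the forest. By (b), $K$ contains a hub; take one, $c$, of
least depth. Suppose that $K$ has a state other than $c$ outside the body of $c$. By (a),
$K$ has a transition from $c$ to such a state. This transition lies on a simple cycle
of $K$, so by (b) the hub $c$ is in the body of another hub of $K$. This contradicts the
choice of $c$. Hence all other hubs of $K$ lie below $c$. By (a), a path from $c$ to one
of them visits all hubs in between, which proves the claim.

After deleting a hub from $K$, the claim places the hubs of each remaining strongly
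connected component with a cycle in one remaining piece of the subtree. Deleting the
root leaves pieces with fewer levels. Deleting a centroid leaves pieces of at most half
the size. By induction, the cycle rank of $K$ is at most $\sh(\alpha)$ and at most
$1+\log_2\st(\alpha)$.\myEnd
\end{proof}

\begin{lemma}\label{lem:order}
The vertices of a digraph of cycle rank at most $h$ can be listed as $s_1,\ldots,s_b$ so
that each set
\[
H_t=\{s_i\mid i\le t\text{ and there is an edge from $s_j$ to $s_i$ for some }j\ge t\},
\qquad 1\le t\le b,
\]
has at most $h$ elements.
\end{lemma}

\begin{proof}
We use induction on the number of vertices. List the strongly connected components
one after another so that edges between them go forwards. Then only edges within the
component of $s_t$ contribute to $H_t$. An acyclic component contributes nothing. In any
other component, put first a vertex whose deletion leaves cycle rank at most $h-1$, and
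list the rest by induction. Apart from that first vertex, $H_t$ has at most $h-1$
elements.\myEnd
\end{proof}

\subsection{Traces}

In this subsection and the next, let $D$ be an admissible automaton with $n$ states
that resists $h$ deletions, and let $d$ be as in the definition of admissibility.

The model $M_\ell$ has as states the words over $\Cov$ of length at most $\ell$. It has
an $a$-edge from $Cx$ to $x$ for each $a\in C$, a $\sigma_q$-loop at $\varepsilon$ for
each $q\in Q$, and no other edges of atomic programs. Following the thread of
$(x,\qin)$ and using~(\ref{eq:meaning}), we see that the closure of $M_\ell$ validates
$\varphi_D$.

Let $(\Theta,\xi)$ be a pair such that $\Aut_\alpha$ has cycle rank at most $h$ for each
of its programs $\alpha$. Write every $[\alpha]\psi$ as $\lnot\dmd{\alpha}\lnot\psi$, and
let $\Phi$ be the set of all subformulas, including those inside tests. For each
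$\dmd{\alpha}\psi\in\Phi$ take a separate copy of $\Aut_\alpha$, and for each state $s$
of that copy put $E_s=\dmd{\Aut_\alpha,s}\psi$. The disjoint union of the copies has
cycle rank at most $h$. List its states as $s_1,\ldots,s_b$ according to
Lemma~\ref{lem:order}, and put
\[
P=b+d,\qquad \ell_0=P\cdot n\cdot2^{|\Phi|+b},\qquad \ell=\ell_0+n .
\]
Let $N$ be any extension of $M_\ell$. The \emph{type} of a state of $N$ is the set of
formulas of $\Phi\cup\{E_{s_1},\ldots,E_{s_b}\}$ true at it.

Consider pairs $(x,s)$, where $x\in\Delta^N$ and $s$ belongs to the copy for
$\dmd{\alpha}\psi$. The pair is \emph{final} if $s$ is accepting and $N,x\models\psi$. A
\emph{step} with label $\omega$ leads from $(x,s)$ to $(x',s')$ if $(s,\omega,s')$ is a
transition and $(x,x')\in\omega^N$. Thus $N,x\models E_s$ iff a final pair is reachable
from $(x,s)$. For every such pair that is not final, fix the first step of a shortest
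path to a final pair. Following the fixed steps gives a finite path, the \emph{trace} of
$(x,s)$. Its \emph{word} is its sequence of labels with the tests omitted. Note that
every suffix of a trace is the trace of the pair at which the suffix starts.

\begin{lemma}\label{lem:lasso}
There are $0\le g<e$, an initial part $(z_0,r_0),\ldots,(z_e,r_e)$ of a thread, and
letters $c_0,\ldots,c_{e-1}$, where $c_i=C(r_i)$ for the first cover $C$ of $z_i$, such
that:
\begin{enumerate}
\item $r_0=\qin$ and $|z_0|<\ell$;
\item $r_g=r_e$, and $z_g$ and $z_e$ have the same type;
\item no trace of a pair $(z_g,s)$ has a word beginning with $c_g\ldots c_{e-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $|x|\le\ell_0$ and $t=(\ell_0-|x|)\bmod P$. If $1\le t\le b$, put $q$ into $Z(x)$
whenever there is $s\in H_t$ such that $N,x\models E_s$ and the word of the trace of
$(x,s)$ has a prefix of length $d$ readable from $q$. In all other cases let
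$Z(x)=\emptyset$. Each $s$ contributes at most one $q$, so $|Z(x)|\le h$.

As $D$ resists $h$ deletions, there is a thread
$(x_0,q_0),\ldots,(x_{\ell_0},q_{\ell_0})$ with $|x_0|=\ell_0$ and $q_i\notin Z(x_i)$ for
all $i$. Let $a_i=C(q_i)$, where $x_i=Cx_{i+1}$. In $N$, the only $a_i$-successor of
$x_i$ is $x_{i+1}$.

Let $i<\ell_0$ be a multiple of $P$. We claim that no trace of a pair $(x_i,s)$ has a
word beginning with $a_i\ldots a_{i+P-1}$. Suppose that one does. For $0\le t\le b$, let
its \emph{stage} $t$ consist of the pairs reached after exactly $t$ steps other than
tests. This stage is nonempty, and its pairs have first component $x_{i+t}$. If $t\ge1$,
none of them has its second component in $H_t$. Indeed, the word of the trace of such a
pair would begin with $a_{i+t}\ldots a_{i+t+d-1}$, which would give
$q_{i+t}\in Z(x_{i+t})$.

It follows by induction along the trace that $k>t$ for every pair $(x_{i+t},s_k)$ of
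stage $t$. This is trivial for $t=0$. For $t\ge1$, the preceding pair is in stage $t-1$
or $t$, so its automaton state $s_j$ has $j\ge t$. If $k\le t$ then $s_k\in H_t$, which
was excluded. For $t=b$ we obtain $k>b$, a contradiction. The claim is proved.

There are $n\cdot2^{|\Phi|+b}+1$ multiples of $P$ from $0$ to $\ell_0$. For two of them,
$i<j$, we have $q_i=q_j$ and the types of $x_i$ and $x_j$ agree. Choose a word of length
$g<n$ that leads $D$ from $\qin$ to $q_i$, and for each of its letters a cover containing
it. Let $z_0$ be this sequence of covers followed by $x_i$. The thread of $(z_0,\qin)$
reaches $(x_i,q_i)$ after $g$ steps and $(x_j,q_j)$ after $e=g+j-i$ steps. Since
$j-i\ge P$, the claim gives assertion~3.\myEnd
\end{proof}

\subsection{Closing the Loop}

We build a model $N'$ by adding to $N$ new states $y_0,\ldots,y_{e-1}$, and we let $y_e$
be another name for $y_g$. For each $i<e$:
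\begin{itemize}
\item $y_i$ satisfies the same propositions as $z_i$;
\item there is a $c_i$-edge from $y_i$ to $y_{i+1}$;
\item for every simple program $\varrho\ne c_i$, fresh or not, and every $z$ with
$(z_i,z)\in\varrho^N$, there is a $\varrho$-edge from $y_i$ to $z$.
\end{itemize}
Here an $a^-$-edge from $y_i$ to $z$ is an $a$-edge from $z$ to $y_i$. Let $\pi(y_i)=z_i$
for $i<e$, and let $\pi$ be the identity on $\Delta^N$.

\begin{lemma}\label{lem:loop}
For all $\theta\in\Phi$ and $u\in\Delta^{N'}$, we have $N',u\models\theta$ iff
$N,\pi(u)\models\theta$. Moreover, $\varphi_D$ is false at $y_0$ in the closure of $N'$.
\end{lemma}

\begin{proof}
We use induction on $\theta$. Only the case $\theta=\dmd{\alpha}\psi$ needs an argument.
The induction hypothesis applies to $\psi$ and to the tests of $\alpha$, so final pairs
and test steps at $u$ in $N'$ are the same as at $\pi(u)$ in $N$. It suffices to show, for
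every state $s$ of the copy for $\theta$, that $N',u\models E_s$ iff
$N,\pi(u)\models E_s$.

For the direction from left to right, note that for each $\varrho$-edge $(u,v)$ of $N'$
there is a $\varrho$-edge of $N$ whose ends have the types of $\pi(u)$ and $\pi(v)$. For
the edge from $y_{e-1}$ to $y_g$ and its converse, this is
Lemma~\ref{lem:lasso}(2). Hence, if a step of $N'$ leads from $(u,s)$ to $(v,s')$ and
$N,\pi(v)\models E_{s'}$, then $N,\pi(u)\models E_s$. Now use induction on the distance
to a final pair.

Conversely, let $N,\pi(u)\models E_s$. If $u\in\Delta^N$, the trace of $(u,s)$ is also a
path to a final pair in $N'$. If $u=y_i$, we copy the trace of $(z_i,s)$, starting at
$y_i$. Suppose that the trace is at $z_j$ and the copy is at $y_j$, with $j<e$.
\begin{itemize}
\item A test step is copied at $y_j$.
\item A $c_j$-step takes the trace to $z_{j+1}$ and the copy to $y_{j+1}$.
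\item Any other step, including a converse step, takes both to the same state of $N$,
and from there they coincide.
\end{itemize}
So the copy reaches a final pair unless the word of the trace begins with
$c_i\ldots c_{e-1}$. By Lemma~\ref{lem:lasso}(3), this settles the case $i=g$. For other
$i$, in the exceptional case the copy reaches a pair $(y_g,s')$ with
$N,z_e\models E_{s'}$. Then $N,z_g\models E_{s'}$, and the case $i=g$ applies.

For the last assertion, the letters of $T$ on edges leaving $y_i$ belong to the first
cover of $z_i$. Of these, only $c_i$ is readable from $r_i$, and it leads only to
$y_{i+1}$. Since $r_0=\qin$ and $r_e=r_g$, every path from $y_0$ whose label is readable
from $\qin$ stays among the states $y_i$. None of them has a $\sigma_q$-successor, because
$z_i\ne\varepsilon$ for $i<e$. Now apply~(\ref{eq:meaning}).\myEnd
\end{proof}

\subsection{Completing the Proofs}

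\begin{lemma}\label{lem:bound}
Let $D$ be admissible and resist $h$ deletions. Every conservative translation of
$\varphi_D$ w.r.t.\ $S_D$, and every conservative translation of $\dmd{D,\qin}p$ w.r.t.\
the empty system, has a program $\alpha$ with $\sh(\alpha)>h$ and $\st(\alpha)\ge2^h$.
\end{lemma}

\begin{proof}
Suppose that a translation $(\Theta,\xi)$ of $\varphi_D$ has no such program. By
Lemma~\ref{lem:rank}, all its automata $\Aut_\alpha$ have cycle rank at most $h$. Define
$\ell$ as above, and let $N$ be the extension of $M_\ell$ supplied by (T2). By
Lemma~\ref{lem:loop}, $N'$ validates $\Theta$ and satisfies $\xi$ at $y_0$, while its
closure falsifies $\varphi_D$ there. This contradicts (T1). Note that (T2) was used only
for the models $M_\ell$.

Now take a translation of $\dmd{D,\qin}p$. After renaming, it does not use the programs
$\sigma_q$. Substitute $\bigwedge_{q\in Q}\dmd{\sigma_q}\top$ for $p$. This adds only
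star-free programs and changes neither measure of the others. By~(\ref{eq:meaning}), the
new pair satisfies (T1) for $\varphi_D$. It also satisfies (T2) for each $M_\ell$. To see
this, replace the loops of $M_\ell$ by making $p$ true exactly at $\varepsilon$, take an
extension for the original translation, and put all $\sigma_q$-loops at the states where
$p$ holds. So the first part applies.\myEnd
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
The three lower bounds follow by applying Lemma~\ref{lem:bound} to the three families of
Lemma~\ref{lem:game}. State elimination turns an automaton with $k$ states over an
alphabet $\Sigma$ into an expression of length $|\Sigma|\cdot2^{O(k)}$ and star height at
most $k$ (see~\cite{GH14}). Applied to $\aut_{\sigma_{\qin}}$, this gives the upper bound
in assertion~1. Applied to the second family, it writes $\dmd{D,\qin}p$ as a formula
without tests or converse of star height at most $n$. By the lower bound that star height
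is exactly $n$, as assertion~2 requires.\myEnd
\end{proof}

\section{A Polynomial Reduction of Satisfiability to CPDL}
\label{sec:sat}

Condition (T2) ranges over models that need not be closed under the axioms. For
satisfiability, it is enough to extend the $L$-models. In these, a diamond can be
fulfilled without consulting the automata of $S$, a fact that Nguyen's calculus also
uses. Boxes can be treated by the method of~\cite{DdN05}. We spell out the resulting
translation because it answers the question raised in~\cite{Nguyen11}; the technique is
standard.

Assume that formulas are in negation normal form, and write $\overline{\chi}$ for the
normal form of $\lnot\chi$. Let $\aut_\alpha$ result from $\Aut_\alpha$ by replacing each
$\sigma$-transition with a copy of $\aut_\sigma$, attached by transitions labelled
$\top?$. We define formulas $\tau(\varphi)$ and collect assumptions in a set $\Theta$, by
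recursion on the number of symbols other than $\lnot$.
\begin{itemize}
\item $\tau$ fixes constants and literals and commutes with $\land$ and $\lor$.
\item $\tau(\dmd{\alpha}\psi)=\dmd{\alpha'}\tau(\psi)$, where $\alpha'$ results from
$\alpha$ by replacing each test $\chi?$ with $\tau(\chi)?$.
\item For $[\alpha]\psi$, take a fresh proposition $p_q$ for each state $q$ of
$\aut_\alpha$, and let $\tau([\alpha]\psi)$ be the one for the initial state. Add to
$\Theta$ the formulas
\[
\begin{array}{ll}
p_q\to[\varrho]p_{q'} & \text{for each transition }(q,\varrho,q'),\\
p_q\to\tau(\overline{\chi})\lor p_{q'}\qquad & \text{for each transition }(q,\chi?,q'),\\
p_q\to\tau(\psi) & \text{for the accepting state }q.
\end{array}
\]
\end{itemize}

\begin{theorem}
Let $X$ and $\Gamma$ have total length $l$, and let each automaton of $S$ have size at
most $k$. Then $\tau(X)$, $\tau(\Gamma)$ and $\Theta$ have length $O(kl)$, and $X$ is
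$L$-satisfiable w.r.t.\ $\Gamma$ iff $\tau(X)$ is CPDL-satisfiable w.r.t.\
$\tau(\Gamma)\cup\Theta$.
\end{theorem}

\begin{proof}
Each occurrence of a test in $\alpha$ labels one transition of $\aut_\alpha$, and each
occurrence of a simple program contributes $O(k)$ states and transitions. This gives the
length bound.

In an $L$-model we have $\aut_\alpha^M=\alpha^M$. Interpret each $p_q$ as the
corresponding formula $[\aut_\alpha,q]\psi$. By induction, $\tau(\varphi)$ and $\varphi$
then hold at the same states, and $\Theta$ is valid. This proves one direction.

For the other, let $N$ validate $\Theta$. It suffices to show by induction that
$\tau(\varphi)^N\subseteq\varphi^{N^S}$. For diamonds, the induction hypothesis and
$\sigma^N\subseteq\sigma^{N^S}$ give $(\alpha')^N\subseteq\alpha^{N^S}$. For boxes, let
$x\in\tau([\alpha]\psi)^N$ and $(x,y)\in\alpha^{N^S}$. Then $\aut_\alpha$ has an accepting
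run from $x$ to $y$ that uses edges of $N$ and tests true in $N^S$. Where $\chi$ is true
in $N^S$, the formula $\tau(\overline{\chi})$ is false in $N$ by the induction
hypothesis. So the assumptions propagate the propositions $p_q$ along the run, and
$y\in\tau(\psi)^N\subseteq\psi^{N^S}$.\myEnd
\end{proof}

\section{Translating a Diamond at a Single State}
\label{sec:single}

The lower bound uses many paths that merge. For one path, fresh propositions remove the
exponential cost, however the path intersects itself.

\begin{theorem}
For every $S$ and $\sigma\in\Sigma$ there is a pair $(\Theta,\xi)$, with one star and of
length polynomial in the size of $\aut_\sigma$, that satisfies (T1) for
$\dmd{\sigma}\top$ and has the following property. Whenever
$M^S,x\models\dmd{\sigma}\top$, some extension of $M$ validates $\Theta$ and satisfies
$\xi$ at $x$.
\end{theorem}

\begin{proof}
Let $\aut_\sigma$ have $n$ states, and let $\delta'$ consist of its transitions and all
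idle transitions $(q,\top?,q)$. We use \emph{registers} $\In$, $\Mid$, $\Out$ and $(c,i)$
for $1\le c\le4n^2$ and $1\le i<2n$. A fresh proposition $p_{r,q}$ says that register $r$
holds the automaton state $q$. The set $\Theta$ says that each register holds at most one
automaton state, that $\In$ holds only initial ones, and that $\Out$ holds only accepting
ones. Put
\begin{align*}
\move(r,r')&=\textstyle\bigcup_{(q,\omega,q')\in\delta'}(p_{r,q}?;\omega;p_{r',q'}?),\\
\seg(r,r')&=\textstyle\bigcup_c\bigl(\move(r,(c,1));\move((c,1),(c,2));\ldots;
 \move((c,2n-1),r')\bigr),\\
\xi&=\dmd{\seg(\In,\Out)\cup(\seg(\In,\Mid);\seg(\Mid,\Mid)^*;\seg(\Mid,\Out))}\top .
\end{align*}
Consecutive moves read the same register at the same state of the model. Hence, under
$\Theta$, every execution of the program in $\xi$ yields an accepting run of
$\aut_\sigma$. This gives (T1).

Now take a shortest accepting run from $x$ in $M$. It is a sequence of distinct pairs
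$(z,q)$, so each state $z$ of $M$ occurs in at most $n$ of them. Divide the sequence into
blocks of $n$ consecutive pairs, leaving fewer than $n$ at the end. Any $j$ blocks involve
at least $j$ states of $M$. By Hall's theorem we can select one pair from each block so
that the selected pairs have distinct states of $M$. For each selected pair $(z,q)$, store
$q$ in $\Mid$ at $z$. Store the first and last pairs of the run likewise in $\In$ and
$\Out$.

Cut the run at the selected pairs into segments, consecutive segments sharing an end. A
segment has at most $2n$ pairs, and a state of $M$ occurs in at most $2n$ segments. So each
segment shares a state with fewer than $4n^2$ others. We can therefore colour the segments
with $4n^2$ colours so that segments of the same colour share no state. Pad each segment
with idle transitions to exactly $2n$ steps. If a segment of colour $c$ is at $(z,q)$ after
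$i$ steps, where $1\le i<2n$, store $q$ in $(c,i)$ at $z$. The resulting model validates
$\Theta$ and satisfies $\xi$ at $x$.\myEnd
\end{proof}

This does not extend to all formulas. Let $D$ be as in Lemma~\ref{lem:bound}, and let $U$
be the union of all $a$ and $a^-$ with $a\in T$. For $[U^*]\varphi_D$, the bounds of that
lemma hold even when $\xi$ has to be made true at just one given state. Choose the state
$\varepsilon$ of $M_\ell$. If the bounds failed, Lemma~\ref{lem:loop} would give a model
$N'$ of $\Theta$ with $\xi$ true at $\varepsilon$. Since $|z_0|<\ell$, the state $y_0$ has
a predecessor in $M_\ell$ and is thus $U^*$-reachable from $\varepsilon$. But $\varphi_D$
is false at $y_0$ in the closure of $N'$, contrary to (T1).

\section{Conclusions}
\label{sec:conc}

We have shown that replacing automata by regular expressions is an optimal conservative
translation of \CPDLreg into CPDL, up to the constant in the exponent. The bound holds
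for a single seriality assumption and allows arbitrary fresh propositions and programs.
Its source is the need to fulfil eventualities. Universal automaton-modal operators can be
named by fresh propositions, whereas existential ones force deeply nested stars. A
translation that preserves only satisfiability can leave the diamonds alone, and so has
polynomial length.

For automata over a fixed alphabet, our lower bound is $2^{\Omega(n/\log n)}$ and the
upper bound is $2^{O(n)}$. We leave open whether fresh propositions always save an
unbounded factor in the exponent in that case.

\end{document}
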